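# The Normal Form of a Distributionally Robust Markov Game: Universality and Sharp Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium learning in Markov games is often reduced to a normal-form game whose strategies are pure policies. Recent work extends this reduction to distributionally robust Markov games (DRMGs) by paying each pure joint policy its worst-case value. In this work, we determine how hard the resulting *robust normal form* is to solve and how much it reveals about robust equilibria. We first show that it is universal: under total variation (TV), $\chi^2$ or KL uncertainty of arbitrarily small radius, it simulates every zero-sum game given by a Boolean circuit. As a result, finding even one policy in the support of one coarse correlated equilibrium (CCE) is EXP-hard with two agents, two actions and horizon 12, although the nominal problem takes polynomial time. We then identify a sharp accuracy threshold $R$, of order $H\min\{1,\sigma H\}$ for TV and $H\min\{1,\sqrt{\sigma H}\}$ for $\chi^2$ and KL, where $H$ is the horizon and $\sigma$ is a moderate radius. Ignoring the uncertainty gives an $R$-CCE, while improving on this by a universal constant factor is NP-hard. The same threshold is informational: the complete table of robust payoffs determines robust equilibria only to accuracy $\Theta(R)$. Finally, we give a polynomial-time approximation scheme for a fixed number of agents when the strategies of the normal form are randomized policies.

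## 1 Introduction

Distributionally robust Markov games model agents who interact in an environment whose transition kernel they do not fully trust [1, 2, 3]. Each agent evaluates a joint policy by its worst-case return over an uncertainty set. For rectangular sets, a robust Markov CCE can be found by backward induction, and tabular learning algorithms build on this recursion.

With general function approximation, solving a game at every state is unattractive. The MAMEX framework [4] instead estimates the value of every pure joint policy and calls an equilibrium oracle on the resulting normal-form game. Ghosh, Atia and Wang [5] bring this design to DRMGs. Their algorithm RoMEX-$\phi$ fills the payoff table with estimated *robust* values, and their analysis concerns the statistical cost of these estimates. The game that is being estimated has, to our knowledge, not been studied.

Two facts justify the reduction in the nominal case. First, it is *faithful*: the value of a mixture of policies is the average of their values. Second, it is *tractable*: although the payoff table is exponentially large, a CCE can be computed in time polynomial in the size of the Markov game. Both facts rely on linearity. With worst-case payoffs, nature chooses a separate kernel for each pure joint policy, so it can react to random choices at states that have not yet been visited. This raises the following question:

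***Given the exact robust value of every pure joint policy, can an equilibrium of the normal form be computed, and what does it tell us about the robust game?***

We answer both parts, with bounds that match up to universal constants. Our contributions are as follows.

**Universality and unconditional intractability.** The robust normal form of a tabular DRMG can simulate any zero-sum circuit game (Theorem 1). Finding a single policy played by some exact CCE is therefore EXP-hard, and it is EXP-complete under TV uncertainty (Corollary 1). This rules out polynomial time without any complexity assumption.

**A sharp threshold for approximation.** We introduce the *price of uncertainty* $R$, defined for every $\phi$-divergence. A nominal CCE is an $R$-CCE of the robust normal form. For moderate radii, reaching accuracy $c_0R$ is NP-hard, where $c_0$ does not depend on the divergence, the radius or the horizon (Theorem 2).

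**A matching information limit.** No rule that reads only the robust normal form can guarantee a robust equilibrium gap below $c_0R$ (Theorem 3). In the worst case, exact robust payoffs are thus no more useful than nominal ones, up to a constant. In some games they are strictly harmful.

**A tractable alternative.** When strategies are randomized Markov policies and the number of agents is fixed, a polynomial-time algorithm returns an $\varepsilon$-CCE of the normal form that is also an $\varepsilon$-robust CCE (Theorem 4).

## 2 Related Work

**Distributionally robust Markov games.** Existence of equilibria goes back to [1]. Sample complexity has been studied with a generative model [2, 6] and online [3, 5]. For a different uncertainty model, Shi et al. [7] also define CCE by averaging robust values over a distribution of policies. None of these works treats the complexity of the normal form over pure policies.

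**Complexity of equilibria in Markov games.** The closest nominal result is due to Anagnostides et al. [8]. They compute an $\varepsilon$-correlated equilibrium of the normal form of an $m$-agent Markov game in time $S(AH/\varepsilon)^{O(m)}$, up to bit complexity. Known barriers for CCE restrict the output, for instance to stationary policies [9] or sparse mixtures [10]. In the robust setting, McMahan et al. [11] prove PPAD-hardness of Nash equilibria even for zero-sum rewards. Our lower bounds concern unrestricted CCE and reach NP and EXP.

**Randomization under ambiguity.** It is known that worst-case evaluation does not commute with mixing. Kuhn's theorem can fail for ambiguity-averse players [12], and a one-shot robust game differs from the matrix game of its entrywise worst cases [13, 14]. Theorem 3 determines the order of this effect in DRMGs and applies to every way of processing the payoff table.

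**Succinct zero-sum games.** Feigenbaum, Koller and Shor [15] proved that computing the value of a zero-sum circuit game is EXP-hard; see also [16, 17]. Corollary 1 uses a depth-three variant of their Horn-clause game. Our contribution is to embed circuit games in explicitly given, fully observed DRMGs.

## 3 Preliminaries and Problem Formulation

We use the model of [5]. A DRMG has $m$ agents, $S$ states, at most $A\ge2$ actions per agent, horizon $H$, rewards $r_{i,h}(s,\mathbf a)\in[0,1]$, a nominal kernel $P^\star$ and a fixed initial state $s_1$. In computational statements, rewards and transitions are given as tables of rational numbers.

**Definition 1 ($\phi$-divergence uncertainty set).** Let $\phi:[0,\infty)\to\mathbb R$ be convex with $\phi(1)=0$, and let $\sigma>0$. The ball around a distribution $P$ is
$$\mathcal B(P)=\Big\{Q:\ \operatorname{supp}Q\subseteq\operatorname{supp}P,\ \ \sum_{s\in\operatorname{supp}P}P(s)\,\phi\big(Q(s)/P(s)\big)\le\sigma\Big\}.$$
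Every agent uses the uncertainty set $\mathcal P=\bigotimes_{h,s,\mathbf a}\mathcal B(P_h^\star(\cdot\mid s,\mathbf a))$.

TV, $\chi^2$ and KL correspond to $\phi(t)=|t-1|/2$, $(t-1)^2$ and $t\log t$. By support inclusion, deterministic transitions carry no uncertainty.

**Robust value functions.** Let $\Pi^{\rm pur}$ be the set of deterministic Markov joint policies. Let $J_i(\pi,P)$ be agent $i$'s expected return from $s_1$ under policy $\pi$ and kernel $P$. The robust value of a distribution $x\in\Delta(\Pi^{\rm pur})$ is
$$V_i(x)=\inf_{P\in\mathcal P}\ \mathbb E_{\pi\sim x}J_i(\pi,P).$$
We identify a randomized Markov policy with the distribution that draws its actions independently at every $(h,s)$. Each pair $(h,s)$ is visited at most once, so this identification preserves the return under every kernel. For Markov policies, $V_i(\pi)=V^\pi_{i,1}(s_1)$ is given by the robust Bellman equation [18]:
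$$V^\pi_{i,h}(s)=\mathbb E_{\mathbf a\sim\pi_h(s)}\Big[r_{i,h}(s,\mathbf a)+\inf_{Q\in\mathcal B(P_h^\star(\cdot\mid s,\mathbf a))}\mathbb E_QV^\pi_{i,h+1}\Big],\qquad V^\pi_{i,H+1}=0.$$
We call the infimum in this equation a *robust backup*.

**Definition 2 (Robust CCE gap).** With $\pi_i'$ ranging over agent $i$'s Markov policies,
$$\operatorname{Gap}(x)=\max_i\ \sup_{\pi_i'}\ \big\{V_i(\pi_i'\times x_{-i})-V_i(x)\big\}.$$
For Markov policies, this is the robust CCE gap of [5] at $s_1$.

## 4 The Robust Normal Form

**Definition 3 (Robust normal form).** The robust normal form $\Gamma$ is the finite game with strategy profiles $\Pi^{\rm pur}$ and payoffs $V_i(\pi)$. A distribution $x$ earns
$$U_i(x)=\mathbb E_{\pi\sim x}\ \inf_{P\in\mathcal P}J_i(\pi,P).$$
It is an $\varepsilon$-CCE of $\Gamma$ if $U_i(x_i'\times x_{-i})\le U_i(x)+\varepsilon$ for every agent $i$ and mixed strategy $x_i'$. The *nominal normal form* is defined in the same way with $N_i(x)=\mathbb E_{\pi\sim x}J_i(\pi,P^\star)$.

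The game $\Gamma$ is the surrogate game of RoMEX-$\phi$ with exact payoffs. Every Nash equilibrium (NE) and correlated equilibrium (CE) is a CCE, so our lower bounds cover all three oracles.

Two quantities describe the uncertainty set. The first measures how much probability nature can move over several steps.

**Definition 4 (Price of uncertainty).** A *perturbation* of a finite, time-inhomogeneous Markov chain replaces each row $P$ by an element of $\mathcal B(P)$. Let $\delta(L)$ be the supremum of the TV distance between the nominal and perturbed laws of the final state, over all chains with $L$ transitions and a fixed start. The *price of uncertainty* is $R=H\,\delta(H)$.

The second measures how large an event nature can erase in one step. Put
$$g(\theta)=\inf\{Q(1):Q\in\mathcal B(\mathrm{Bernoulli}(\theta))\},\qquad \theta_*=\sup\{\theta:g(\theta)=0\}.$$

**Lemma 1.**

(a) For every distribution $P$ and event $E$, $\inf_{Q\in\mathcal B(P)}Q(E)=g(P(E))$. Moreover, $g$ is nondecreasing, $g(\theta)\le\theta$, and $\theta_*>0$.

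(b) The function $\delta$ is positive, nondecreasing and subadditive on $L\ge1$.

(c) For all $i$ and $x$, $\ U_i(x)\le V_i(x)\le N_i(x)\le U_i(x)+R$.

(d) Up to universal constants, $R\asymp H\min\{1,\sigma H\}$ for TV, and $R\asymp H\min\{1,\sqrt{\sigma H}\}$ for $\chi^2$ and KL.

The proof is in Appendix A. Each lower bound uses one of the following assumptions.

**Assumption 1 (Nondegenerate ball).** $\theta_*<1$, and $\theta_*$ can be computed to accuracy $\eta$ in time $\operatorname{poly}(1/\eta)$.

For TV with $\sigma<1$, $\chi^2$ and KL, the value of $\theta_*$ is $\sigma$, $\sigma/(1+\sigma)$ and $1-e^{-\sigma}$, respectively. The assumption therefore holds in these cases for every rational radius.

**Assumption 2 (Moderate radius).** $\delta(1)\le1/8$ and $H\ge15$.

The first condition holds for TV when $\sigma\le1/8$. By Pinsker's inequality, it holds for $\chi^2$ and KL when $\sigma\le1/32$.

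## 5 An Oracle over Randomized Policies

The difference between $U$ and $V$ arises because drawing a pure policy makes continuation values random, and nature exploits their realization. Algorithm 1 avoids this by mixing only product policies with nearly equal values.

> **Algorithm 1: Equal-value backward induction**
>
> 1. Given $\varepsilon\in(0,1]$, set $\eta=1/\lceil5H^2/\varepsilon\rceil$ and $v_{i,H+1}=0$.
> 2. For $h=H,\dots,1$ and each state $s$:
>    - Form the stage game $u_i(\mathbf a)=\frac1H\big(r_{i,h}(s,\mathbf a)+\inf_{Q\in\mathcal B(P^\star_h(\cdot\mid s,\mathbf a))}\mathbb E_Qv_{i,h+1}\big)$.
>    - Compute a distribution $\lambda_{h,s}$ over product mixed actions whose average is an $\eta$-CCE and whose components have payoff vectors within $4\eta$ of each other (Appendix F).
>    - Set $v_{i,h}(s)=H\,\mathbb E_{\mu\sim\lambda_{h,s}}u_i(\mu)$.
> 3. Return the law of the product Markov policy obtained by drawing $\pi_h(s)\sim\lambda_{h,s}$ independently.

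Equalizing values inside backward induction is inspired by the constant-expectation equilibria of [8]. There, an agent's payoff is equalized across its own recommendations. Here, the whole payoff vector is equalized across the components that nature observes.

## 6 Theoretical Guarantees

We begin with the expressive power of $\Gamma$. A *circuit game* is a zero-sum game in which the maximizer chooses a bit string $\xi$, the minimizer chooses a bit string $\zeta$, and a circuit computes the payoff $F(\xi,\zeta)\in\{0,1\}$. Circuits consist of AND and OR gates of unbounded fan-in over literals.

**Theorem 1 (Universality).** *Fix $(\phi,\sigma)$ satisfying Assumption 1. From a circuit game $F$ of depth $D\ge2$, one can construct in polynomial time a DRMG with two agents, two actions each, rewards in $\{0,1\}$ and horizon $2D+6$, with the following properties.*

*(a) Its robust normal form $\Gamma$ is constant-sum.*

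*(b) The actions of agent 1 at designated states form a string $\xi$, and those of agent 2 form a string $\zeta$. In every CCE of $\Gamma$, the laws of $\xi$ and $\zeta$ are optimal strategies of $F$.*

*(c) Every pair of optimal strategies of $F$ arises in this way from an NE of $\Gamma$.*

An equilibrium may be too large to write down, so we consider a task with a short answer. Any algorithm that executes an equilibrium must at least solve this task.

**Corollary 1 (Exact equilibria).** *Under Assumption 1, it is EXP-hard to find a pure joint policy that has positive probability in some CCE of $\Gamma$. This holds with two agents, two actions each and $H=12$. Hence no polynomial-time algorithm exists. For TV with rational $\sigma<1$, the problem can be solved in exponential time.*

The proofs are in Appendix B. We next turn to approximation, with the universal constant $c_0=10^{-7}$.

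**Theorem 2 (Computational threshold).** *Fix $(\phi,\sigma,H)$.*

*(a) Every CCE of the nominal normal form is an $R$-CCE of $\Gamma$. One can be computed in polynomial time, in the form of a Markov policy.*

*(b) Suppose Assumption 2 holds, and let $\varepsilon=c_0R$. For two-agent DRMGs, it is NP-hard to compute a number within $\varepsilon$ of agent 1's payoff in some $\varepsilon$-CCE of $\Gamma$. Unless $\mathrm{RP}=\mathrm{NP}$, no randomized polynomial-time algorithm samples from an $\varepsilon$-CCE of $\Gamma$.*

Part (b) also covers estimated payoffs. A CCE of any table within $c_0R/2$ of $\Gamma$ is a $c_0R$-CCE of $\Gamma$.

Our third theorem shows that unlimited computation does not recover the robust equilibria.

**Theorem 3 (Information threshold).** *Every CCE of $\Gamma$, and every CCE of the nominal normal form, satisfies $\operatorname{Gap}\le R$. Under Assumption 2, the following hold with two agents and two actions each.*

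*(a) There are two DRMGs with the same robust normal form such that, for every $x\in\Delta(\Pi^{\rm pur})$, the average of the two gaps of $x$ is at least $c_0R$.*

*(b) There is a DRMG in which every NE of the nominal normal form has gap $0$, while every CCE of $\Gamma$ has gap at least $c_0R$.*

By part (a), every rule that maps $\Gamma$ to a policy has worst-case expected gap $\Omega(R)$, even if it is randomized. By part (b), playing equilibria of $\Gamma$ can incur linear robust regret.

This bears on the proof of [5, Theorem 1], which applies estimates stated for pure policies to the oracle's mixed output. Averaging such estimates controls regret measured by $U$. It does not in general control regret measured by $V$.

**Theorem 4 (Randomized strategies).** *Let $\Gamma^{\rm rand}$ be the game whose strategies are randomized Markov policies and whose payoffs are robust values. Algorithm 1 returns an $\varepsilon$-CCE of $\Gamma^{\rm rand}$ whose robust gap is also at most $\varepsilon$. It uses at most $mSHA^m$ robust backups and $S(AH/\varepsilon)^{O(m^2)}$ further arithmetic operations.*

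Theorems 2–4 are proved in Appendices C–F.

### 6.1 Technical Novelties

**Exact opposition between two pessimists.** CCE hardness is obtained by making $\Gamma$ constant-sum. However, both agents' robust backups are concave, so they usually cannot cancel. We show that two robust backups compute an exact majority of two-valued inputs. Majority is self-dual, so one gadget computes a bit for agent 1 and its complement for agent 2.

**Negation in a monotone recursion.** Robust values are monotone in continuation values, which is why best responses to pure policies are easy. We encode a variable by letting its owner choose between two *coins*, each a game of matching pennies. Either agent can make both coins fair. The choice then affects only which continuation values move together, and nature, who sees the coins, can read the variable from this dependence.

**No loss in the strength of uncertainty.** Composing nonlinear gates shrinks the signal at every layer. For the sharp thresholds, we use a three-gate construction whose signal remains proportional to $\delta(H)$.

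### 6.2 Comparison with Prior Works

Table 1 compares the results for a fixed number of agents and a fixed horizon.

| Game | Equilibrium | Complexity |
|---|---|---|
| Nominal normal form | CCE | Polynomial (backward induction) |
| Nominal normal form [8] | $\varepsilon$-CE | Polynomial in the input and $1/\varepsilon$ |
| DRMG with TV sets [2] | Markov CCE | Polynomial |
| Robust zero-sum game [11] | NE | PPAD-hard |
| **Robust normal form** | CCE | **EXP-hard; EXP-complete for TV** |
| **Robust normal form** | $\varepsilon$-CCE | **Polynomial at $R$; NP-hard at $c_0R$** |
| **$\Gamma^{\rm rand}$** | $\varepsilon$-CCE | **Polynomial in the input and $1/\varepsilon$, given backups** |

*Table 1: Complexity of equilibrium computation. Bold rows are proved here.*

The first three rows show that the exponential strategy space and the uncertainty are each manageable alone. The hardness comes from their combination.

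## 7 An Exact Example

The mechanism of Theorem 3(b) is already visible for TV with $\sigma=1/8$ and $H=2$. Agent 1 chooses whether to *stay* or *enter*. Staying pays $(15/32,13/32)$. Entering leads with equal probability to a state paying $(1/2,1/2)$ or to matching pennies, which pays $(1,0)$ or $(0,1)$.

For a pure policy that enters, nature knows who wins at matching pennies. The winner's robust value is $11/16$ and the loser's is $3/16$. Thus $\Gamma$ is constant-sum, entering is worth $14/32$ to agent 1, and every CCE of $\Gamma$ stays.

The true robust value of entering and randomizing uniformly is $16/32$, since both successors then have value $1/2$. Every CCE of $\Gamma$ therefore has gap at least $1/32$. The nominal equilibrium enters and has gap $0$.

**Discussion and limitations.** Our pure policies are Markov, as in [4, 5], and the proofs do not cover history-dependent strategies. For TV, we use the support inclusion required in [5]. The constants $12$, $15$ and $c_0$ are not optimized. The lower bounds are worst-case statements and leave room for restricted policy classes.

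## 8 Conclusion

We studied the normal form obtained by assigning robust values to pure policies. It can express every zero-sum circuit game. Both its tractability and its ability to identify robust equilibria end, up to a constant, at the accuracy already achieved by ignoring uncertainty. Mixing randomized policies of nearly equal value avoids both problems in the tabular setting. Whether such mixtures can be learned with general function approximation remains open.

## Appendix A: Proof of Lemma 1

**Part (a).** By Jensen's inequality, merging the states within $E$ and within $E^c$ does not increase the divergence. Conversely, rescaling $P$ separately on $E$ and $E^c$ attains the two-point divergence. This proves the identity.

Applying the identity to nested events shows that $g$ is nondecreasing, and $P\in\mathcal B(P)$ gives $g(\theta)\le\theta$. Erasing an event of probability $\theta$ costs
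$$\theta\phi(0)+(1-\theta)\phi\big(1/(1-\theta)\big),$$
which tends to $0$ with $\theta$. Hence $\theta_*>0$.

**Part (b).** Positivity follows from $\theta_*>0$, and monotonicity follows by appending deterministic steps. In a chain of length $L+L'$, perturbing the first $L$ steps changes the final law by at most $\delta(L)$. Perturbing the remaining steps changes it by at most a further $\delta(L')$, as one sees by conditioning on the intermediate state.

**Part (c).** The first two inequalities are immediate. Under a pure policy, the states form a Markov chain and each reward is a $[0,1]$-valued function of the state. A perturbation therefore changes each of the $H$ expected rewards by at most $\delta(H)$. Averaging over $x$ gives the last inequality.

**Part (d).** For TV, subadditivity gives $\delta(H)\le\min\{1,\sigma H\}$. For the lower bound, take a chain that is absorbed with probability $\kappa\downarrow0$ at each step. Nature can raise this probability to $\min\{\sigma,1\}$, so $\delta(H)\ge1-e^{-\sigma H}$.

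For KL, the chain rule and Pinsker's inequality give $\delta(H)\le\sqrt{\sigma H/2}$. The $\chi^2$ ball lies inside the KL ball, so it remains to prove a lower bound for $\chi^2$.

Take $\kappa=1/(4H)$ and raise it to $\kappa(1+t)$, where $t=\min\{1,\sqrt{\sigma H}\}$. This costs $\kappa t^2/(1-\kappa)\le\sigma$. The survival probability changes by
$$(1-\kappa)^H-(1-\kappa-\kappa t)^H\ \ge\ H\kappa t\,(1-2\kappa)^{H-1}\ \ge\ t/8.\qquad\blacksquare$$

## Appendix B: Proofs of Theorem 1 and Corollary 1

### B.1 Proof of Theorem 1

Rewards are paid only at stage $H$. By Lemma 1(a), if the successors have values in $\{u,u'\}$ with $u<u'$, and the value $u'$ has nominal probability $\theta$, then the robust backup is
$$u+(u'-u)\,g(\theta).\tag{1}$$

**Step 1: Two backups compute a majority.** A *layer* is a set of states at one stage, called *wires*, together with numbers $o$ and $\gamma>0$. We require that under every pure policy, each wire has robust value $o+\gamma b_i$ for agent $i$, for some bits $(b_1,b_2)$. The numbers $o,\gamma$ do not depend on the policy, the wire or the agent. Every layer contains four constant wires, with bits $(0,0)$, $(0,1)$, $(1,0)$ and $(1,1)$.

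Let $k$ bound the fan-ins used below. By Assumption 1, we can find in time $\operatorname{poly}(k)$ rationals $\eta>0$ and $\theta$ with
$$(k+1)\eta\le\min\{\theta_*,1-\theta_*\},\qquad\theta-\eta<\theta_*<\theta.$$
Given $2k-1$ input wires, with repetitions allowed, create three states whose transitions ignore the actions.

- The *counter*, one stage earlier, moves to each input with probability $\eta$. It moves to the constant $(1,1)$ with probability $\theta-k\eta>0$, and to $(0,0)$ with the remaining probability $1-\theta-(k-1)\eta>0$.
- The *reference*, at the same stage as the counter, moves to $(1,1)$ with probability $\theta$ and otherwise to $(0,0)$.
- The *output*, one stage earlier again, moves to the counter with probability $\eta$ and otherwise to the reference.

Fix an agent, and suppose that $\ell$ inputs have bit $1$ for this agent. By (1), the reference has value $o+\gamma g(\theta)>o$, and the counter has value $o+\gamma g(\theta+(\ell-k)\eta)$.

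If $\ell\ge k$, the counter is worth at least as much as the reference. Since $g(\eta)=0$, the output has value $o+\gamma g(\theta)$. If $\ell<k$, the counter has value $o$, so the output has value $o+\gamma g(\theta)g(1-\eta)$.

The output therefore has value $o'+\gamma'\mathbf 1\{\ell\ge k\}$, where
$$o'=o+\gamma g(\theta)g(1-\eta),\qquad\gamma'=\gamma g(\theta)\big(1-g(1-\eta)\big)>0.$$
Such outputs form a new layer. Its constants are majorities of copies of the old constants.

**Step 2: Monotone circuits.** Say that a wire *carries* $b$ if its bits are $(b,1-b)$. Complementing all inputs complements their majority. Hence a majority of carrying wires carries the majority of their bits.

To compute an AND, repeat its inputs until there are $k$, and add $k-1$ copies of the constant $(0,1)$. For an OR, add copies of $(1,0)$ instead. Thus each level of a monotone circuit costs two stages. One-input gates pass values between levels.

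**Step 3: Coins and inputs.** Stage $H$ contains four states with constant rewards in $\{0,1\}^2$ and three *coins*. Coin $j\in\{0,1,2\}$ pays $(C_j,1-C_j)$, where $C_j=1$ if the agents' actions there agree and $C_j=0$ otherwise.

Stage $H-1$ is a layer with $o=0$ and $\gamma=1$. It has wires leading deterministically to each of these seven states. It also has two wires $v^+,v^-$ for each variable $v$ of $F$. Agent 1 owns the variables of $\xi$, and agent 2 owns those of $\zeta$; we may assume that both strings are nonempty.

At $v^\pm$, the owner's action $a(v^\pm)\in\{0,1\}$ leads deterministically to the coin with that index. This wire therefore carries
$$w(v^\pm)=C_{a(v^\pm)}.$$
The designated strings $\xi,\zeta$ consist of the actions $a(v^+)$. An agent is *honest* if $a(v^-)=1-a(v^+)$ for all its variables.

Let $\widetilde F$ be the standard dual-rail version of $F$: the monotone circuit obtained by replacing the literals $v,\neg v$ with the inputs at $v^+,v^-$. Define
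$$X=\bigwedge_{v\text{ in }\xi}\big(w(v^+)\vee w(v^-)\big),\qquad Y=\bigvee_{v\text{ in }\zeta}\big(w(v^+)\wedge w(v^-)\big),$$
$$M=(C_1\wedge C_2\wedge\widetilde F(w))\vee(C_0\wedge X\wedge Y)\vee(C_0\wedge X\wedge C_2)\vee(C_0\wedge Y\wedge C_2).$$
The circuit $M$ is monotone and has depth $D+2$. Let $s_1$ be its output wire, so that $H=2D+6$. The robust payoffs are $o+\gamma M$ and $o+\gamma(1-M)$, with $o,\gamma$ taken from the top layer. This proves (a).

**Step 4: Average over the coins.** An agent *scrambles* by playing independent uniform actions at the coins. The coins are then independent fair bits, independent of all the actions $a(v^\pm)$.

Let $I_1$ indicate that agent 1 plays $(1,1)$ on some pair $(v^+,v^-)$. Let $I_2$ indicate that agent 2 plays $(0,0)$ on some pair. The four cases are:

| $(C_0,C_1)$ | $w$ | Mean of $M$ over $C_2$ |
|---|---|---|
| $(0,0)$ | all zero | $0$ |
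| $(1,1)$ | all one | $1$ |
| $(0,1)$ | $a$ | $\widetilde F(a)/2$ |
| $(1,0)$ | $1-a$ | $(X+Y)/2=(1-I_1+I_2)/2$ |

Therefore
$$\mathbb E[M\mid a]=\tfrac18\big(3+\widetilde F(a)-I_1+I_2\big).\tag{2}$$

Suppose agent 1 is honest, so that $I_1=0$. If $I_2=0$, then $a(v^-)\ge1-a(v^+)$ for every $v$, and monotonicity gives $\widetilde F(a)\ge F(\xi,\zeta)$. If $I_2=1$, then $\widetilde F(a)+I_2\ge1$. In both cases, (2) is at least $(3+F(\xi,\zeta))/8$. By the symmetric argument, (2) is at most $(3+F(\xi,\zeta))/8$ when agent 2 is honest.

**Step 5: Decode an equilibrium.** Let $x$ be a CCE. Agent 1 may scramble and honestly play an optimal strategy of $F$. Agent 2 may scramble and honestly play any string $\zeta'$. Neither deviation is profitable, so
$$3+\operatorname{val}(F)\ \le\ 8\,\mathbb E_xM\ \le\ 3+\mathbb E_xF(\xi,\zeta')\qquad\text{for every }\zeta'.$$
Hence the law of $\xi$ is optimal. Exchanging the agents' roles shows the same for $\zeta$, which proves (b).

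Finally, honest optimal strategies with scrambling guarantee $\mathbb EM\ge(3+\operatorname{val}F)/8$ for agent 1 and the reverse inequality for agent 2. They therefore form an NE, which proves (c). $\blacksquare$

### B.2 Proof of Corollary 1

Let $\mathcal L\in\mathrm{EXP}$, and let $\beta\in\{0,1\}$ be the answer on a given input. Adapting [15], we construct a depth-three game in which every optimal strategy of the maximizer has first bit $\beta$ almost surely.

**Step 1: A Horn system.** Fix a deterministic one-tape machine that decides $\mathcal L$ in exponential time. The *atoms* are $\top$, $\mathrm{out}_0$, $\mathrm{out}_1$, and the statements "cell $j$ has content $s$ at time $t$." The content includes the control state when the head is present. Encode atoms by strings of polynomial length, and regard unused strings as atoms that occur in no rule.

Rules have the form $v\leftarrow u_1,u_2,u_3$, with repetitions allowed. They derive the initial contents from $\top$, each later content from the neighboring contents one step earlier, and $\mathrm{out}_b$ from a halting state with answer $b$.

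The rules are recognizable in polynomial time. The atom $\mathrm{out}_b$ is derivable from $\top$ exactly when $b=\beta$.

**Step 2: Linear constraints.** A *row* is a pair $(b,u)$ consisting of a bit and an atom. Call a distribution $y$ on rows *feasible* if the following linear forms are nonnegative for every bit $b$, atom $u$ and rule $v\leftarrow u_1,u_2,u_3$:
$$y_{b,\top}-y_{b,u},\qquad y_{b,v}+2y_{b,\top}-\sum_{j=1}^3y_{b,u_j},\qquad-y_{b,\mathrm{out}_{1-b}}.$$

The uniform distribution on rows $(\beta,u)$ with $u$ derivable is feasible. For the second form, either $v$ is derivable or at most two of the three premises are.

Conversely, let $y$ be feasible. By induction, the first two forms give $y_{b,u}=y_{b,\top}$ for every derivable $u$. If $b\ne\beta$, then $\mathrm{out}_{1-b}$ is derivable, so the third form gives $y_{b,\top}=0$. The first form then gives $y_{b,u}=0$ for all $u$. Thus every feasible distribution is supported on rows with first bit $\beta$.

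**Step 3: The circuit game.** Write each form as $\sum_{t=1}^4y_{z_t}-\sum_{t=5}^8y_{z_t}$, where each $z_t$ is a row or a null symbol of mass zero.

The minimizer names a form, its list $z_1,\dots,z_8$, and the gate values of a polynomial-size circuit that checks these data. Because the gate values are supplied, legality of this choice is a CNF condition. The maximizer names a row $z$. Each player also names three bits, whose bitwise XOR selects $t\in\{1,\dots,8\}$.

Set $F=1$ exactly when the minimizer's choice is illegal, or $t\le4$ and $z=z_t$, or $t>4$ and $z\ne z_t$. Expanding over the 64 values of the selector bits expresses $F$ as an OR of CNFs, so it has depth three.

Either player can make $t$ uniform and independent of the other choices. The expected payoff against a legal form $\ell$ is then $1/2+\ell(y)/8$, where $y$ is the law of the row. A feasible $y$ thus guarantees $1/2$, while a strategy with infeasible $y$ can be held below $1/2$. Every optimal strategy therefore has first bit $\beta$.

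**Step 4: Conclusion.** Apply Theorem 1 with $D=3$. In any policy in the support of any CCE, one designated action equals $\beta$. This proves EXP-hardness, and the time hierarchy theorem excludes polynomial time.

For TV with rational $\sigma$, a robust backup moves mass from the best successors to the worst one. All payoffs of $\Gamma$ are thus rational and computable in polynomial time. A CCE is then obtained from a linear program of exponential size. $\blacksquare$

## Appendix C: Auxiliary Lemmas

In Appendices C–E, all lower-bound constructions are made under Assumption 2. Let $T=\lfloor(H-3)/4\rfloor\ge3$, and note that $H\le4T+6\le6T$.

**Lemma 2 (Symmetric gate).** *There is a chain with rational probabilities, at most $T$ transitions and two exits, with the following properties. Each exit has nominal probability $1/2$. Over perturbations, its probability has infimum $q=1/2-c$ and supremum $p=1/2+c$, where*
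$$c\le1/4,\qquad cT\ge R/432.\tag{3}$$

*Proof.* Let $L$ be the largest integer in $[1,T-2]$ with $\delta(L+1)\le1/4$. It exists because $\delta(2)\le2\delta(1)\le1/4$. If $L=T-2$, then $H\le18L$. Otherwise, $3\delta(L)\ge\delta(L+2)>1/4$. In both cases, $\delta(L)\ge\delta(H)/18$.

Choose a chain of length $L$ and a final event $E$ whose probability some perturbation changes by more than $\delta(L)/2$. We may take the chain to be rational. Indeed, mixing each perturbed row slightly with its nominal row makes the divergence constraint strict and the two supports equal. By continuity, we can then replace the nominal rows by nearby rational rows with the same supports.

The gate starts with a fair transition into two copies of this chain. A final deterministic step sends $E$ to exit 1 and $E^c$ to exit 2 in the first copy, and does the reverse in the second.

By symmetry, the extreme exit probabilities are $1/2\pm c$ for some $c\le\delta(L+1)\le1/4$. Perturbing one copy gives $c\ge\delta(L)/4\ge\delta(H)/72$. Since $T\ge H/6$, (3) follows. $\blacksquare$

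If the exits of a gate are identified with states of values $u$ and $v$, its entrance has robust value
$$G(u,v)=p\min\{u,v\}+q\max\{u,v\}.$$

**Lemma 3 (Two maps that agree on bits).** *For $u\in[0,1]$, let $f(u)=G(G(u,0),1-p^2)$ and $\hat f(u)=G(G(u,q),q)$. With $o=q(1-p^2)$,*
$$f(u)=o+pq\,u,\qquad\hat f(u)=f(u)+2c\min\{pu,\ q(1-u)\}.\tag{4}$$

*Proof.* We have $G(u,0)=qu\le q(1+p)=1-p^2$, which gives the formula for $f$. Also, $\hat f(u)=q-p^2(q-u)$ for $u\le q$, and $\hat f(u)=q+q^2(u-q)$ for $u\ge q$. Subtract $f$ and use $p+q=1$ and $p-q=2c$. $\blacksquare$

**Building blocks.** The games below are assembled from fresh copies of the gate and the following parts.

- A *terminal* $[t_1,t_2]$ is absorbing and pays agent $i$ the reward $t_i$ in each of the last $T$ stages. There are no other rewards.
- A *coin* leads deterministically to $[C,1-C]$, where $C$ indicates that the agents' binary actions agree.
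- A *filter* consists of an outer gate whose first exit enters an inner gate. The first exit of the inner gate is the filter's *target*. Both second exits are terminals.

In a *plain* filter, the inner and outer terminals are $[0,0]$ and $[1-p^2,1-p^2]$. Both agents' values at the target are transformed by $f$. In a *kinked* filter, the terminals are $[q,0]$ and $[q,1-p^2]$. Agent 1's value is transformed by $\hat f$, and agent 2's by $f$.

These statements measure values in units of $T$. This is valid because every play below reaches a terminal within $3T+3\le H-T$ transitions.

## Appendix D: Proof of Theorem 2

**Part (a).** For a nominal CCE $x$, Lemma 1(c) gives
$$U_i(x_i'\times x_{-i})\le N_i(x_i'\times x_{-i})\le N_i(x)\le U_i(x)+R.$$
Backward induction finds a nominal Markov CCE by solving one linear program at each $(h,s)$. For fixed $H$, all bit lengths remain polynomial.

**Part (b).** For a loopless multigraph with $n\ge2$ edges, let $\operatorname{cut}(\xi)$ be the fraction of edges cut by an assignment $\xi$. Let $\mathrm{OPT}=\max_\xi\operatorname{cut}(\xi)\ge1/2$. Håstad's $16/17$ inapproximability theorem [19] implies that, given $t$, it is NP-hard to distinguish $\mathrm{OPT}\ge t$ from $\mathrm{OPT}<0.95t$.

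**Step 1: The game.** Both agents have action set $\mathbb Z_n$. Away from $s_1$, every nonzero action is treated as $1$.

At $s_1$, the sum of the actions selects an edge $\{j,k\}$. Play then enters a kinked filter whose target is a further gate. The exits of this gate are the *vertex states* $j$ and $k$. At vertex state $j$, agent 1's action $\xi_j\in\{0,1\}$ leads to coin $\xi_j$. The vertex states and the two coins are shared by all edges, and each is reached at a single stage.

**Step 2: The normal form is constant-sum.** Fix a pure policy and write $b_j=C_{\xi_j}$. In units of $T$, the payoffs are $\hat f(G(b_j,b_k))$ and $f(G(1-b_j,1-b_k))$. By (4), they are:

| Case | Agent 1 | Agent 2 |
|---|---|---|
| $b_j=b_k=0$ | $o$ | $o+pq$ |
| $b_j\ne b_k$ | $o+p^2q$ | $o+pq^2$ |
| $b_j=b_k=1$ | $o+pq$ | $o$ |

Each row sums to $2o+pq$, and
$$U_1/T=o+pq\Big(\frac{b_j+b_k}2+c\,\mathbf 1\{b_j\ne b_k\}\Big).$$

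**Step 3: Equilibria yield large cuts.** Either agent can make the edge and the two coins uniform, mutually independent and independent of $\xi$. Agent 1's expected payoff given $\xi$ is then $\psi(\operatorname{cut}(\xi))$, where
$$\psi(t)=T\big(o+pq/2+pqc\,t/2\big).$$
Let $x$ be an $\varepsilon'$-CCE. Agent 1 may randomize in this way and play a maximum cut. Agent 2 may also randomize in this way. Since the game is constant-sum,
$$\psi(\mathrm{OPT})-\varepsilon'\ \le\ U_1(x)\ \le\ \psi\big(\mathbb E_x\operatorname{cut}(\xi)\big)+\varepsilon'.\tag{5}$$
By (3) and $pq\ge3/16$, the slope of $\psi$ is at least $R/4608\ge2000\varepsilon$.

**Step 4: Rounding and conclusion.** The gate and the terminal rewards depend only on the fixed triple $(\phi,\sigma,H)$. Replace these rewards by rationals in $[0,1]$ within $\varepsilon/H$. Every payoff moves by at most $\varepsilon$, so an $\varepsilon$-CCE of the rounded game satisfies (5) with $\varepsilon'=3\varepsilon$.

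A number within $\varepsilon$ of its payoff is therefore within $5\varepsilon$ of $\psi(\mathrm{OPT})$. Using fixed rational approximations of the coefficients of $\psi$, we recover $\mathrm{OPT}$ to within $0.003$. This decides the gap problem.

Likewise, (5) gives
$$\mathbb E_x[\mathrm{OPT}-\operatorname{cut}(\xi)]\le0.003\le0.006\,\mathrm{OPT}.$$
By Markov's inequality, one sample has $\operatorname{cut}(\xi)\ge0.95\,\mathrm{OPT}$ with probability at least $0.88$. The cut can be checked, so a polynomial-time sampler gives $\mathrm{RP}=\mathrm{NP}$. $\blacksquare$

## Appendix E: Proof of Theorem 3

**Upper bounds.** Let $x'=\pi_i'\times x_{-i}$. If $x$ is a CCE of $\Gamma$, Lemma 1(c) gives
$$V_i(x')\le U_i(x')+R\le U_i(x)+R\le V_i(x)+R.$$
If $x$ is a nominal CCE, then $V_i(x')\le N_i(x')\le N_i(x)\le V_i(x)+R$.

In the remainder of the proof, values are in units of $T$.

**Part (a).** At $s_1$, agent 1 chooses between a plain filter and a kinked filter. Both have the same coin as their target. The two games differ only in which action leads to the kinked filter. Since $\hat f=f$ on $\{0,1\}$, every pure policy has payoffs $(f(C),f(1-C))$ in both games.

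Fix $x$ and one of the games. Let $\alpha$ be the probability of choosing the kinked filter. Let $u$ and $u'$ be the conditional means of $C$ given the kinked and plain choices.

For a fixed kernel, the return on each branch is affine in $C$, with coefficients determined by the rows within that branch. Nature minimizes over the two branches separately. Hence
$$V_1(x)=\alpha\hat f(u)+(1-\alpha)f(u'),\qquad V_2(x)=\alpha f(1-u)+(1-\alpha)f(1-u').$$
By (4), $V_1(x)+V_2(x)\le2f(1/2)+2cpq\,\alpha$.

By randomizing uniformly at the coin, agent 2 obtains $f(1/2)$. By doing the same and choosing the kinked filter, agent 1 obtains $\hat f(1/2)=f(1/2)+cq$. Adding the two gains gives
$$2\operatorname{Gap}(x)\ge cq\,(1-2p\alpha).$$
The values of $\alpha$ in the two games sum to $1$. The average gap is therefore at least $cq^2/2\ge c/32$. Multiplying by $T$ and using (3) proves the claim.

**Part (b).** At $s_1$, agent 1 may *stay*, which leads to $[1/2-c/4,\ 1/2-3c/4]$. It may instead *enter* a gate whose exits are a coin and $[1/2,1/2]$. A pure policy that enters has payoffs
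$$\frac C2+\frac14-\frac c2\qquad\text{and}\qquad\frac{1-C}2+\frac14-\frac c2.$$
Thus the payoffs of $\Gamma$ always sum to $1-c$.

Let $x$ be a CCE of $\Gamma$ that enters with probability $\alpha$. Agent 1 may stay, and agent 2 may randomize uniformly at the coin. Hence
$$\frac12-\frac c4\ \le\ U_1(x)\ \le\ \frac12-\frac c4-\frac{\alpha c}4,$$
so $\alpha=0$ and $V_1(x)=1/2-c/4$. Entering and randomizing uniformly has robust value $G(1/2,1/2)=1/2$. The gap is therefore at least $c/4$, which exceeds $c_0R$ after multiplication by $T$.

In the nominal game, entering and randomizing guarantees agent 1 the payoff $1/2$, so staying is never a best response. Every nominal NE therefore enters, and both agents randomize uniformly at the coin. Both robust values equal $1/2$. After any unilateral deviation, the coin remains fair conditional on entry, so the deviator's robust value is at most $1/2$. The gap is $0$. $\blacksquare$

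## Appendix F: Proof of Theorem 4

The stage procedure combines regret matching [20], time selection [21] and the fixed-point method of deterministic calibration [22].

**Step 1: The stage procedure.** The stage payoffs lie in $[0,1]$. Define
$$Z=\{0,\eta,\dots,1\}^m,\qquad n=3A|Z|^2/\eta^2,\qquad w_z(y)=\prod_i\big(1-|y_i-z_i|/\eta\big)_+.$$
The functions $w_z$, for $z\in Z$, sum to $1$ on $[0,1]^m$.

Maintain numbers $\rho_i(z,a)$, initially zero. For $y\in[0,1]^m$, let $\mu(y)$ be the product mixed action with
$$\mu_i(y)(a)\ \propto\ 1+\sum_zw_z(y)\,\rho_i(z,a)_+.$$
In each round $t\le n$, find $y^t$ with $\|u(\mu(y^t))-y^t\|_\infty\le\eta$. Set $\mu^t=\mu(y^t)$ and $d_i^t(a)=u_i(a,\mu_{-i}^t)-u_i(\mu^t)$. Then add $w_z(y^t)d_i^t(a)$ to each $\rho_i(z,a)$.

Since $|\rho_i|\le n$, the map $y\mapsto u(\mu(y))$ is $(2m^2n/\eta)$-Lipschitz in the supremum norm. It has a fixed point by Brouwer's theorem. Searching a grid of mesh at most $\eta/(1+2m^2n/\eta)$ therefore finds $y^t$. All rounds together take $(A/\eta)^{O(m^2)}$ operations.

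**Step 2: Select one cell.** Because $\sum_a\mu_i^t(a)d_i^t(a)=0$, the numbers $\rho_i$ before the update satisfy
$$\sum_{z,a}w_z(y^t)\,\rho_i(z,a)_+\,d_i^t(a)=-\sum_ad_i^t(a)\le A.$$
The potential $\sum_{z,a}\rho_i(z,a)_+^2$ thus grows by at most $3A$ per round. At the end, every $\rho_i(z,a)$ is at most $\sqrt{3An}$.

Choose $z$ with $\sum_tw_z(y^t)\ge n/|Z|$, and let $\lambda$ give $\mu^t$ weight proportional to $w_z(y^t)$. Every deviation gains at most $|Z|\sqrt{3A/n}=\eta$ on average. Every component has a payoff vector within $2\eta$ of $z$. These are the properties required by Algorithm 1.

**Step 3: Backward induction.** Let $\bar\pi_h(s)$ be the average of $\lambda_{h,s}$. The robust Bellman equation gives $v_{i,h}=V^{\bar\pi}_{i,h}$.

Robust backups are monotone and commute with adding constants. By induction on $h$, every Markov deviation $\pi_i'$ and every policy $\pi$ in the support of the output satisfy
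$$V_{i,h}^{\pi_i'\times\bar\pi_{-i}}\le v_{i,h}+(H-h+1)H\eta,\qquad\big|V^\pi_{i,h}-v_{i,h}\big|\le4(H-h+1)H\eta.$$

The draws at different pairs $(h,s)$ are independent, so the output induces the same distribution on $\Pi^{\rm pur}$ as $\bar\pi$. Its robust gap is therefore at most $H^2\eta\le\varepsilon$. Finally, an average of infima is at most the infimum of the average, so
$$\mathbb E_\pi V_i(\pi_i'\times\pi_{-i})\ \le\ V_i(\pi_i'\times\bar\pi_{-i})\ \le\ v_{i,1}(s_1)+H^2\eta\ \le\ \mathbb E_\pi V_i(\pi)+5H^2\eta.$$
Since $5H^2\eta\le\varepsilon$, the output is an $\varepsilon$-CCE of $\Gamma^{\rm rand}$. $\blacksquare$
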